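# Sinks and diagonal patterns are the only universal attention switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A token with nothing to read typically attends to a sink or to itself. We ask whether there is a third option. Call a positional attention pattern a *universal switch* if a softmax head can send its dormant tokens to it, whatever positional pattern its active tokens follow, with small expected error and a gating signal that does not grow with the context length $T$. For additive positional embeddings, we classify all such patterns. If active tokens read one position, the universal switches are, up to approximation, exactly the arrangements of the diagonal and boundedly many consecutive sinks. If they may average two positions, only sinks remain. The cost of the diagonal jumps accordingly: at error $\varepsilon$ it is $\Theta(\min\{T,1/\varepsilon\}\log(1/\varepsilon))$ in the first case, and nearly linear in $T$ at small constant error in the second. The proof reduces switching to labeling directed graphs with few levels, and uses depth-robust graphs as obstructions.

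## 1 Introduction

Softmax attention forces every token to attend somewhere, even when the head has nothing to do. Trained transformers mostly use two patterns in this situation. In an *attention sink*, tokens attend to the beginning-of-sequence (BOS) token [2, 3]. In a *diagonal pattern*, they attend to themselves [1, 6].

Súkeník, López Amado, Lampert and Mondelli [1] treat the two as competing implementations of an attention switch. On a backcopy task, they show that the diagonal needs weights of cost linear in $T$, while a logarithmic cost suffices for the sink. Their comparison takes the two candidates as given. Yet a dormant token could also attend uniformly, to a local window, or to the start of its block. Why should the same two patterns recur in heads that compute very different things?

We take this recurrence as a definition, and ask which patterns can serve as the off-state of *every* head. We impose no condition on the head's output, so no pattern is excluded in advance. Our contributions are as follows:

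- Section 4 constructs two families of universal switches. Boundedly many sinks work for all heads. Together with the diagonal, they work for heads that read one position at a time.
- Section 5 proves our main result: there are no others. A pattern that switches all such heads with gate strength $G$ is close to one of these families with about $G$ sinks.
- Section 6 determines the cost of the diagonal under expected error. At fixed error, the length-dependent separation of [1] disappears on the backcopy task. It returns as soon as active tokens may average two positions.

## 2 Related work

**Sinks and diagonal patterns.** Sinks were identified in [2] and connected to dormant heads in [3]. Ran-Milo [4] and [1, Proposition 6.1] prove that sinks are necessary when dormant tokens must receive a zero output. Fesser et al. [5] show that an exact no-op sink must have zero value, and construct query-key gates for it. These necessity results start from a constraint on outputs, whereas ours does not involve values at all.

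The closest results are Theorems 7.1 and 7.2 of [1], which compare two prescribed patterns under a margin condition at every position. To our knowledge, no earlier result ranges over all off-patterns or bounds the switching cost from below under expected error. Empirically, [6] reports that most heads of a Gemma model are sink or diagonal heads, and [7] documents sinks at later positions.

**Orderings of directed graphs.** Our starting identity extends the cancellation in the proof of [1, Theorem 7.1]. The resulting exchange argument is a case of cyclic monotonicity [8].

Depth-robust graphs go back to [9, 10]. Lemma B.4 is essentially Schnitger's theorem [11]; we include a short proof of the form we need, using the standard in-degree reduction by paths [12]. Multiscale graphs like that of Lemma B.3 appear in work on maximum acyclic subgraph [13, 14]. Lemma B.6 uses the known fact that an acyclic orientation of a hypergraph is determined by its degrees [15].

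## 3 Problem setup

**Model.** Let $T\ge2$ and $[T]=\{1,\dots,T\}$. As in [1], a finite vocabulary is split into active (copy-paste) tokens $\mathcal C$ and dormant tokens $\mathcal D$. The tokens $a_1,\dots,a_T$ are i.i.d. We fix $a\in\mathcal C$ and $b\in\mathcal D$, each of probability at least a constant $q>0$.

The BOS embedding is $x_0$, and $x_t=h_{a_t}+p_t$ for $t\in[T]$. All these embeddings have norm $\sqrt d$, so RMSNorm acts trivially. Row $t$ of the attention matrix, denoted $P_t$, is the softmax of
$$S_{ts}=x_t^\top Wx_s/\sqrt d,\qquad 0\le s\le t,\qquad W=W_Q^\top W_K .$$
A *head* is a choice of $d$, of all embeddings, and of $W_Q,W_K$. Our lower bounds also allow any input-independent bias in the scores, such as ALiBi.

**Patterns and error.** A *pattern* $A$ assigns to each $t\in[T]$ a probability vector $A_t$ on the keys $\{0,\dots,t\}$. It is *$k$-sparse* if every row has at most $k$ nonzero entries. A 1-sparse pattern is a *routing*, written as a map $\pi$ with $\pi(t)\le t$. With TV the total variation distance, put
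$$\operatorname{dist}(A,B)=\frac1T\sum_t\mathrm{TV}(A_t,B_t).$$
For an active pattern $A$ and an idle pattern $B$, the *error* of a head is $\frac1T\sum_t\varepsilon_t$, where
$$\varepsilon_t=\mathbb E\big[\mathrm{TV}(P_t,A_t)\mathbf 1_{a_t\in\mathcal C}+\mathrm{TV}(P_t,B_t)\mathbf 1_{a_t\in\mathcal D}\big].$$

**Cost of a switch.** Selecting one key out of $T$ needs scores of order $\log T$ even without a switch. We therefore isolate the part of the scores that does the switching. The *gate strength* of a head is
$$G=\max\ (h_i-h_j)^\top W(x-x')/\sqrt d,$$
where the maximum is over tokens $i,j$ and possible input embeddings $x,x'$. It is controlled by the query-key regularization cost of [1], which we normalize as $\mathcal R=\sqrt d\,(\|W_Q\|_F^2+\|W_K\|_F^2)$:
$$G\le4\sqrt d\,\|W\|_{\rm op}\le2\mathcal R.\tag{1}$$
Thus all our lower bounds on $G$ are lower bounds on weight cost.

**Universal switches.** Let $G_\varepsilon(A,B)$ be the infimum of $G$ over heads with error at most $\varepsilon$. For $1\le k\le\infty$, put
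$$G^{(k)}_\varepsilon(B)=\sup_{A\ k\text{-sparse}}G_\varepsilon(A,B).$$
A sequence of patterns $B^T$, one for each context length, is *$k$-universal* if $\limsup_TG^{(k)}_\varepsilon(B^T)<\infty$ for every $\varepsilon>0$.

## 4 Warm-up: How sinks and diagonal patterns switch a head off

Take disjoint integer intervals $I_0<I_1<\dots<I_{K'}$ in $\{0,\dots,T\}$, with $K'\le K$ and $0\in I_0$. Call their first elements $s_0=0,s_1,\dots,s_{K'}$ the *sinks*. Let $\mathcal P_K$ be the set of patterns $B$ that, for some such system of intervals, satisfy
$$\operatorname{supp}B_t\subseteq\begin{cases}\{0,t\},&t\in I_0,\\ \{s_i\},&t\in I_i,\ i\ge1,\\ \{t\},&\text{otherwise.}\end{cases}\tag{2}$$
Let $\mathcal S_K\subseteq\mathcal P_K$ consist of the patterns in which the intervals cover all positions and every $t\in I_i$, $i\ge0$, attends to $s_i$.

The set $\mathcal S_0$ contains only the BOS sink, which is the hard switch of [1]. The set $\mathcal P_0$ consists of all patterns without communication between ordinary tokens, which is the property behind their soft switch.

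**Proposition 4.1.** *Let $0<\varepsilon\le1/2$.*

*(i) If $B\in\mathcal S_K$, then $G^{(\infty)}_\varepsilon(B)\le2(K+1)\log(3/\varepsilon)$.*

*(ii) If $B\in\mathcal P_K$, then $G^{(1)}_\varepsilon(B)\le8(K+2)\,\varepsilon^{-1}\log(3/\varepsilon)$.*

*In either case, let $\Gamma$ be the stated bound. If the active pattern is $k$-sparse, the head can be chosen with $d=O_k(\log T)$ and $\mathcal R=O_k\big((\Gamma+\log(T/\varepsilon))\log T\big)$.*

The proof is in Appendix A. A dormant query adds a bonus $g(s)$ to the score of key $s$, and the switch works if idle keys get a larger bonus than active ones. A sink simply gets the largest bonus so far.

For the diagonal we need $g(t)>g(\pi(t))$ whenever $\pi(t)<t$. These constraints form a forest. Giving up on a fraction $\varepsilon$ of its edges cuts it into trees of depth about $1/\varepsilon$.

## 5 Equivalence between universal switches and sink-diagonal patterns

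Our main result is a converse to Proposition 4.1, valid for arbitrary idle patterns, dense ones included.

**Theorem 5.1.** *Let $\alpha\in(0,1)$. There is $C=C(\alpha,q)$ such that, for every integer $L\ge2$, some $K\le CL^{1/\alpha}$ has the following properties for all $T\ge2$, all $\varepsilon\in(0,1)$ and all patterns $B$.*

*(i) If $G^{(1)}_\varepsilon(B)<L$, then $\operatorname{dist}(B,\mathcal P_K)\le C\big(\varepsilon^{1/4}+\frac{K\log T}{T}\big)$.*

*(ii) If $G^{(2)}_\varepsilon(B)<L$, then $\operatorname{dist}(B,\mathcal S_K)\le C\big(\varepsilon^{1/4}+\frac{K\log T}{T}\big)$.*

**Corollary 5.2 (Classification).** *A sequence $B^T$ is 1-universal if and only if*
$$\lim_{K\to\infty}\limsup_{T\to\infty}\operatorname{dist}(B^T,\mathcal P_K)=0.$$
*For each $2\le k\le\infty$, it is $k$-universal if and only if the same holds with $\mathcal S_K$ in place of $\mathcal P_K$.*

The proofs are in Appendix B. Up to boundedly many later sinks, the soft and hard switches of [1] thus arise from the query-key mechanism alone.

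The number of sinks in Theorem 5.1 is nearly optimal. The exponent $1/\alpha$ can be taken arbitrarily close to 1, while by Proposition 4.1(i), $K$ equally spaced sinks need gate strength only $O(K)$ at fixed error. Other natural candidates fail by a polynomial factor.

**Corollary 5.3.** *Let $B$ be uniform attention, uniform attention on a sliding window of width at least 2, or the routing $t\mapsto2\lfloor t/2\rfloor$. For every $\alpha\in(0,1)$, there is $\varepsilon>0$ such that $G^{(1)}_\varepsilon(B)\ge T^\alpha$ for all large $T$.*

The last example shows how isolated the diagonal is. Attending to the start of one's block is 1-universal for blocks of length 1 and for blocks of length proportional to $T$. For blocks of length 2, its cost is nearly linear.

The proof of Theorem 5.1 has four parts.

1. A head with gate strength below $L$ yields a labeling of the keys by $L$ levels, in which idle keys usually lie above active keys.
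2. Two rows that can see each other's idle keys could exchange them and create a cycle. This confines distinct idle keys to disjoint intervals.
3. A key that serves two rows can receive two incoming constraints. In-degree two suffices for graphs that, unlike forests, stay deep after a small constant fraction of their edges is removed. Hence a few keys serve almost all non-diagonal rows.
4. A counting argument rules out diffuse attention.

**Summary.** The diagonal and a few sinks are the only off-states that fit all copying heads. Sinks are the only ones that fit all heads.

## 6 Sink vs. diagonal patterns under expected error

Let $\mathrm{id}$ denote the diagonal routing.

**Theorem 6.1.** *(i) For $0<\varepsilon\le(q^3/8)^2$ and all $T\ge2$,*
$$G^{(1)}_\varepsilon(\mathrm{id})=\Theta_q\big(\min\{T,1/\varepsilon\}\log(1/\varepsilon)\big).$$
*The lower bound holds for the backcopy routing $\pi(t)=t-1$.*

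*(ii) For every $\alpha\in(0,1)$, there is $\varepsilon>0$ such that, for all large $T$,*
$$T^\alpha\le G^{(2)}_\varepsilon(\mathrm{id})\le2(T+1)\log(3/\varepsilon).$$
*The same bounds hold for $G_\varepsilon(A,\mathrm{id})$ when $A$ is the harmonic pattern $A_{ts}\propto1/(t-s)$, $0\le s<t$.*

The proof is in Appendix C. For $\varepsilon\le1/T$, part (i) gives the linear growth found in [1], with $\log(1/\varepsilon)$ in the role of their margin.

At fixed error, the gate strength for backcopy is bounded. Proposition 4.1 then gives query-key cost $\mathcal R=O(\log^2T)$ with suitable positional embeddings. The sink's remaining advantage on this task is in precision: its error decays exponentially in $G$, while that of the diagonal decays like $(\log G)/G$ on long contexts.

Part (ii) gives a separation in $T$ that survives a constant error. The harmonic example shows that attention decaying with distance is enough to produce it.

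**Summary.** At small fixed error, the diagonal is a cheap switch for every head that copies, and can be polynomially expensive for a head that averages. The sink is cheap for both.

## 7 Concluding remarks

We have shown that *(i)* sinks and diagonal patterns exhaust the universal switches for copying heads, *(ii)* only sinks remain for averaging heads, and *(iii)* the gate strength controls the number of sinks, with an exponent arbitrarily close to one.

The results concern one head, positional target patterns and additive embeddings, as in the backcopy analysis of [1]. They do not cover rotary embeddings, or earlier layers that mix token and position nonlinearly. The constants deteriorate as $q\to0$, and a particular head may have cheap idle patterns that are not universal. Which switches are universal under rotary embeddings? Can $\varepsilon^{1/4}$ be replaced by $\varepsilon$ in Theorem 5.1?

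## A Proofs for Section 4

Write $z_s=\mathbf 1_{a_s\in\mathcal D}$ and $z_0=0$. We first show that a convenient family of scores can be realized by a head.

**Lemma A.1.** *Let $g:\{0,\dots,T\}\to[0,\Gamma]$, $|\zeta_t|\le2\Gamma$ and $\eta\in(0,1)$. Let each row $(F_{ts})_{s\le t}$ have between 1 and $k$ finite entries, the others being $-\infty$. Then some head with $G\le\Gamma$ has, on every input, each row $P_t$ within TV distance $\eta$ of the softmax of*
$$F_{ts}+z_tg(s)+\zeta_tz_s.\tag{3}$$
*It has $d=O_k(\log T)$ and $\mathcal R=O_k((\Gamma+\log(T/\eta))\log T)$.*

*Proof.* Normalize so that $\max_sF_{ts}=0$. Put $M=6\Gamma+2\log(T/\eta)$ and $U_t=\{s:F_{ts}\ge-M\}$.

Random signs and Hoeffding's inequality give unit vectors $\xi_0,\dots,\xi_T$ in dimension $O(k^2\log T)$ with $|\langle\xi_s,\xi_{s'}\rangle|\le1/(4k)$ for $s\ne s'$. Their Gram matrix on $U_t$ is within $1/4$ of the identity in the $\ell_\infty$ operator norm. Hence some $\omega_t=\sum_{s\in U_t}\beta_s\xi_s$ with $|\beta_s|\le4/3$ satisfies $\langle\omega_t,\xi_s\rangle=1+F_{ts}/M$ on $U_t$. Off $U_t$, we have $|\langle\omega_t,\xi_s\rangle|\le1/3$.

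With $\omega_0=0$ and $\zeta_0=0$, define
$$x_t=\frac{\sqrt d}{\nu}\Big(\xi_t,\ \omega_t,\ \frac{g(t)}M,\ \frac{\zeta_t}M,\ \tau_t,\ z_t,\ 1-z_t\Big),$$
where the scalars $\tau_t$ pad the bracket to a common norm $\nu=O(k)$. For $t\ge1$, this is the sum of a token vector and a positional vector.

For a suitable partial permutation matrix $\Pi$, the choice $W=(M\nu^2/\sqrt d)\,\Pi$ gives
$$S_{ts}=M\langle\omega_t,\xi_s\rangle+z_tg(s)+\zeta_tz_s .$$
Its gate strength is $\max g-\min g\le\Gamma$. A balanced factorization has $\mathcal R=2\sqrt d\|W\|_*\le2M\nu^2d$.

The softmaxes of these scores and of (3) are proportional on $U_t$. The last two terms vary by at most $3\Gamma$ within a row, so each softmax has mass at most $Te^{3\Gamma-M/2}=\eta$ outside $U_t$. Their distance is therefore at most $\eta$. ∎

**Proof of Proposition 4.1.** Put $\eta=\varepsilon/3$ and $\Delta=2\log(1/\eta)$. By Lemma A.1, it suffices to find scores (3) with error at most $2\eta$.

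*Part (i).* Let $\zeta=0$, $g(s_i)=(i+1)\Delta$, and $g=0$ elsewhere. For $t\in I_i$, choose $F_t$ so that the active row is $(1-\eta)A_t+\eta\delta_{s_i}$. Every other key $u\le t$ has $g(u)\le g(s_i)-\Delta$. So the dormant row has mass at most $e^{-\Delta}/\eta=\eta$ outside $s_i$.

*Part (ii).* Let $\pi$ be the active routing and $m=\lceil1/\eta\rceil$. Give depth 0 to position 0 and to the fixed points of $\pi$. Otherwise let $\operatorname{depth}(t)=\operatorname{depth}(\pi(t))+1$.

Let $\phi(t)\in\{0,\dots,m-1\}$ be the depth plus a fixed shift, modulo $m$. For some shift, at most $\eta T$ rows have $\phi(t)=0$. We give up on these rows.

Let $j(s)$ count the intervals that end before $s$, and set
$$g(s)=\Delta\cdot\begin{cases}(m+1)j(s)+m,&s\text{ a sink},\\(m+1)j(s)+\phi(s),&\text{otherwise.}\end{cases}$$
Since $m+1\le4/\varepsilon$, we have $0\le g\le\Gamma$.

Put $\zeta_t=g(0)-g(t)+\Delta$ if $t\in I_0$ and $\pi(t)=0$, and $\zeta_t=0$ otherwise. We let $F_t$ be finite only on $\operatorname{supp}B_t\cup\{\pi(t)\}$, which lies in $\{0,t\}$ whenever $\zeta_t\ne0$. On this set, the row (3) depends only on $z_t$. Its dormant scores exceed its active scores by $g_t(s)=g(s)+\zeta_t\mathbf 1_{s=t}$.

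Suppose that $\phi(t)\ne0$, and let $u=\pi(t)$ and $v\in\operatorname{supp}B_t\setminus\{u\}$. We claim that $g_t(v)\ge g_t(u)+\Delta$.

- If $v$ is the sink of the interval containing $t$, it is the unique maximizer of $g$ on $\{0,\dots,t\}$, and $\zeta_t=0$.
- Otherwise $v=t$ is not a sink, $t$ lies in no $I_i$ with $i\ge1$, and $u<t$. The claim is clear if $j(u)<j(t)$. If $j(u)=j(t)$ and $u$ is not a sink, it follows from $\phi(t)=\phi(u)+1$. If $j(u)=j(t)$ and $u$ is a sink, then $t$ lies in its interval. So $u=0$, and $\zeta_t$ gives the claim.

Choose $F_t$ so that the dormant row is $(1-\eta)B_t+\eta\delta_u$. The active row then has mass at most $e^{-\Delta}/\eta=\eta$ outside $u$. The total error is at most $2\eta$.

The rows of $F$ have at most $k+1$ finite entries in (i) and at most 3 in (ii). This gives the bounds on $d$ and $\mathcal R$. ∎

## B Proofs for Section 5

### B.1 From heads to labelings

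Any fixed input is exponentially unlikely. The expected error nevertheless controls the head on it.

**Lemma B.1.** *Let $Q$ be row $t$ of the attention matrix on a fixed input $y\in\{a,b\}^T$, and let $H\in\{A_t,B_t\}$ be its target. Then $\mathrm{TV}(Q,H)\le q^{-3}\varepsilon_t$.*

*Proof.* Let $\delta=\mathrm{TV}(Q,H)$, which we may assume is positive. Condition on $a_t=y_t$, an event of probability at least $q$.

Let $R$ consist of 0 and the positions $s\le t$ with $a_s=y_s$. On $R$, the scores agree with those on $y$. So $P_{ts}=\gamma Q_s$ on $R$ for some random $\gamma>0$. Put
$$X=\sum_{s\in R}(H_s-Q_s)_+,\qquad Y=\sum_{s\in R}(Q_s-H_s)_+ .$$
Then $\mathrm{TV}(P_t,H)\ge X$ if $\gamma\le1$, and $\mathrm{TV}(P_t,H)\ge Y$ if $\gamma\ge1$.

The variables $X,Y\in[0,\delta]$ depend on disjoint sets of positions, so they are independent. Each has mean at least $q\delta$. Thus $\mathbb E\min\{X,Y\}\ge\mathbb E[XY]/\delta\ge q^2\delta$, and $\varepsilon_t\ge q^3\delta$. ∎

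Define
$$g(0)=\frac{(h_b-h_a)^\top Wx_0}{\sqrt d},\qquad g(s)=\frac{(h_b-h_a)^\top W(h_a+p_s)}{\sqrt d}\quad(s\ge1).$$
Then $\max g-\min g\le G$.

Fix $t$. Let $Q$ be row $t$ on the all-$a$ input, and $Q'$ the same row on the all-$b$ input. Let $Q''$ be this row on the input with $b$ at position $t$ and $a$ elsewhere.

For $1\le s\le t$, the scores of $Q'$ exceed those of $Q$ by $g(s)+(h_b+p_t)^\top W(h_b-h_a)/\sqrt d$. For $0\le s<t$, the scores of $Q''$ exceed those of $Q$ by $g(s)$. Therefore
$$Q_u\tilde Q_v=e^{g(v)-g(u)}\,Q_v\tilde Q_u\quad\text{for}\quad\begin{cases}\tilde Q=Q',&u,v\in\{1,\dots,t\},\\ \tilde Q=Q'',&u,v\in\{0,\dots,t-1\}.\end{cases}\tag{4}$$
Only the pair $\{0,t\}$ escapes (4). This is why BOS, unlike later sinks, may be mixed with the diagonal in (2).

An *$L$-labeling* is a real function $\ell$ that takes at most $L$ values. A pair of keys $(u,v)$ is *inverted in row $t$* if $u\ne v$, $\{u,v\}\ne\{0,t\}$ and $\ell(u)\ge\ell(v)$. Put
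$$\operatorname{Inv}(A,B,\ell)=\sum_t\ \sum_{(u,v)\text{ inverted in row }t}A_{tu}B_{tv}.$$

**Lemma B.2.** *Suppose that, for each $t$, the supports of $A_t$ and $B_t$ share at most one key. If $G_\varepsilon(A,B)<L$ for an integer $L$, then some $L$-labeling has $\operatorname{Inv}(A,B,\ell)\le16q^{-3}\varepsilon T$.*

*Proof.* Take a head with $G<L$ and error at most $\varepsilon$. Let $\ell=\lfloor g-\min g\rfloor$. Inverted pairs satisfy $g(v)-g(u)<1$.

Fix $t$ and one of the two cases of (4). Let $E$ be the set of inverted pairs covered by this case and lying in the support of $A_t\otimes B_t$. Let $E^\top$ be the set of their reversals. By the assumption on supports, $(A_t\otimes B_t)(E^\top)=0$.

Lemma B.1 gives $\delta:=\mathrm{TV}(Q\otimes\tilde Q,A_t\otimes B_t)\le2q^{-3}\varepsilon_t$. By (4),
$$(A_t\otimes B_t)(E)\le\delta+(Q\otimes\tilde Q)(E)\le\delta+e\,(Q\otimes\tilde Q)(E^\top)\le(1+e)\delta\le8q^{-3}\varepsilon_t .$$
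Sum over the two cases and over $t$. ∎

### B.2 Graphs that need many labels

Let $n=2^r$ with $r\ge1$, and identify $[n]$ with $\{0,1\}^r$ in lexicographic order. Choose $j\in\{0,\dots,r-1\}$ and then $w\in\{0,1\}^j$ uniformly. Let $u$ and $v$ be independent uniform strings beginning with $w0$ and $w1$, respectively. Write $\mu_n$ for the law of $(u,v)$.

A pair $u<v$ whose longest common prefix has length $j$ has probability $2/(rn2^{r-j-1})$, and satisfies $v-u<2^{r-j}$. Hence
$$\mu_n(u,v)\le\frac4{rn(v-u)},\qquad\sum_u\mu_n(u,v)\le\frac2n.\tag{5}$$

**Lemma B.3.** *For $\alpha\in(0,1)$, there is $c_\alpha>0$ such that every labeling of $[n]$ with at most $n^\alpha$ values has $\mu_n\{\ell(u)\ge\ell(v)\}\ge c_\alpha$.*

*Proof.* Call this probability $\psi$, and let $\psi_w$ be its value given $w$. We may assume $\psi\le1/4$.

Condition on a prefix $w$ with $\psi_w<1$. Let $\theta$ be the least number with $\mathbb P(\ell(u)>\theta)\le\sqrt{\psi_w}$. Then $\mathbb P(\ell(u)\ge\theta)>\sqrt{\psi_w}$. Independence gives
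$$\psi_w\ge\mathbb P(\ell(u)\ge\theta)\,\mathbb P(\ell(v)\le\theta),$$
so $\mathbb P(\ell(v)\le\theta)\le\sqrt{\psi_w}$.

Thus, for a uniform string $X$ beginning with $w$, comparing $\ell(X)$ with $\theta$ predicts the next bit with error at most $\sqrt{\psi_w}$. Such a prediction trivially exists when $\psi_w=1$. The average error is at most $\sqrt\psi\le1/2$.

Now let $X$ be uniform on $\{0,1\}^r$, and let $H_2$ be the binary entropy. The chain rule, Fano's inequality and concavity give
$$(1-\alpha)r\le H(X\mid\ell(X))=\sum_{j=0}^{r-1}H(X_{j+1}\mid X_1,\dots,X_j,\ell(X))\le rH_2(\sqrt\psi).$$
This bounds $\psi$ from below in terms of $\alpha$. ∎

Call an edge $u\to v$ *bad* if $\ell(u)\ge\ell(v)$.

**Lemma B.4 (after [11]).** *For $\alpha\in(0,1)$, there is $c>0$ with the following property. For every $L\ge2$, there are $N\le L^{1/\alpha}/c$ and a graph on $[N]$, with edges directed from smaller to larger vertices and in-degrees at most 2, in which every $L$-labeling has at least $cN$ bad edges.*

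*Proof.* Let $n$ be the least power of two with $n\ge L^{1/\alpha}$. The sets $\{(u,v):f(u)\ge f'(v)\}$, for $f,f'\in\mathbb R^n$, are cut out by homogeneous half-spaces of $\mathbb R^{2n}$. So they form a class of VC dimension at most $2n$.

For a class of VC dimension $D$ and $m$ i.i.d. samples, the expected largest gap between empirical and true probabilities is $O(\sqrt{D/m})$ [16, Theorem 8.3.23]. Hence some list of $m=\Theta_\alpha(n)$ pairs $u<v$ approximates $\mu_n$ within $c_\alpha/4$ on all these sets.

Replace each $v\in[n]$ by a directed path consisting of an initial vertex and one vertex for each listed pair $(u,v)$. Order the paths by $v$. For each listed pair, add an edge from the last vertex of path $u$ to the pair's vertex on path $v$. The graph has $N=n+m$ vertices and in-degrees at most 2.

Given an $L$-labeling, let $f(v)$ be the label of the last vertex of path $v$. Let $Z$ be the set of $v$ whose path contains a bad edge. By Lemma B.3, at least $\frac34c_\alpha m$ listed pairs have $f(u)\ge f(v)$. By (5), at most $(2|Z|/n+c_\alpha/4)m$ listed pairs have $v\in Z$.

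If $f(u)\ge f(v)$ and $v\notin Z$, the pair's vertex has label at most $f(v)$, so its added edge is bad. Thus either $|Z|\ge c_\alpha n/8$, or at least $c_\alpha m/4$ added edges are bad. In both cases there are $\Omega_\alpha(N)$ bad edges. ∎

From now on, $c$ and $N$ are those of Lemma B.4.

### B.3 Idle routings

**Lemma B.5.** *Let $\rho$ be a routing. Suppose that every routing $\pi$ admits an $L$-labeling with $\operatorname{Inv}(\pi,\rho,\ell)\le V$. Then*
$$T\operatorname{dist}(\rho,\mathcal P_N)\le(4+3/c)V+2.$$

*Proof. Step 1: disjoint intervals.* Say that rows $t,t'$ *conflict* if the keys $\rho(t),\rho(t')$ are distinct, are both at most $\min\{t,t'\}$, and form neither the set $\{0,t\}$ nor the set $\{0,t'\}$.

Take a maximal family of disjoint conflicting pairs, and let $\pi$ exchange the two keys within each pair. Every labeling produces an inversion in each pair of rows, so there are at most $V$ pairs. Delete these at most $2V$ rows. No conflicts remain.

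Let $R_s$ be the set of remaining rows with $\rho(t)=s$. For $s\ge1$ with $R_s\ne\emptyset$, put $J_s=[s,\max R_s]$. These intervals are disjoint, since otherwise their right endpoints would conflict.

Put $t_0=\max(R_0\cup\{0\})$. If $1\le s<t_0$ and $t\in R_s\setminus\{s\}$, then $t$ and $t_0$ conflict. Hence
$$s\ge1\ \text{ and }\ R_s\not\subseteq\{s\}\quad\Longrightarrow\quad s\ge t_0.\tag{6}$$

*Step 2: keys used once.* Suppose $R_s=\{t\}$ with $t>s\ge1$. If row $s$ was not deleted, disjointness forces $s\in R_0$, and then $s=t_0$ by (6). So there are at most $2V+1$ such keys.

*Step 3: keys used at least twice.* Sort the keys $s\ge1$ with $|R_s|\ge2$ by decreasing $|R_s|$. Cut the list into batches of $N$, the last possibly incomplete. Let $m_i$ be the smallest $|R_s|$ in the $i$-th complete batch.

Place the graph of Lemma B.4 on the keys of each complete batch, in positional order. For each edge $u\to v$ in batch $i$, set $\pi(t)=u$ on $\lfloor m_i/2\rfloor\ge m_i/3$ rows of $R_v$. The in-degree bound lets us use distinct rows for distinct edges. The choice is causal because $u<v\le t$. Elsewhere put $\pi=\rho$.

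Every $L$-labeling now has at least $\frac c3\sum_iNm_i$ inversions, so $\sum_iNm_i\le3V/c$. The keys of batch $i+1$ serve at most $Nm_i$ rows. Hence all batches after the first serve at most $3V/c$ rows in total.

*Step 4: conclusion.* Take $I_0=[0,\max\{t_0-1,0\}]$ together with the intervals $J_s$ of the first batch. They are disjoint by (6). Condition (2) can fail only on deleted rows, on row $t_0$, and on the rows counted in Steps 2 and 3. ∎

### B.4 Diffuse attention

**Lemma B.6.** *Let $0<\eta\le1$, and suppose that every routing $\pi$ admits a labeling $\ell_\pi$ with $\operatorname{Inv}(\pi,B,\ell_\pi)\le\eta T$. Call an entry of $B$ light if it is smaller than $\theta=\eta^{3/4}$. Then the sum $\Lambda$ of all light entries is at most $10\eta^{1/4}T+1$.*

*Proof.* Let $m=\lceil\eta^{-1/2}\rceil$. For each row $t$, independently draw keys $Y_{t,1},\dots,Y_{t,m}\sim B_t$ and a uniform index $i_t\in[m]$. Put $\pi(t)=Y_{t,i_t}$.

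Row $t$ *wins* if $\ell_\pi(\pi(t))<\ell_\pi(Y_{t,i})$ for all $i\ne i_t$. Let $Z$ count the winning rows. We estimate $\mathbb EZ$ in two ways.

*Step 1: lower bound.* Given $\pi$ and the indices, the other samples are still independent with laws $B_t$. Let $v_t$ be the contribution of row $t$ to $\operatorname{Inv}(\pi,B,\ell_\pi)$.

If $B_{t,\pi(t)}$ is light and $\pi(t)\notin\{0,t\}$, each other sample has label at most $\ell_\pi(\pi(t))$ with probability at most $v_t+\theta$. The expected number of such rows is at least $\Lambda-2\theta T$. So
$$\mathbb EZ\ge\Lambda-2\theta T-(m-1)(\eta+\theta)T\ge\Lambda-4\eta^{1/4}T.$$

*Step 2: upper bound.* Condition instead on all the samples, and fix a set $R$ of $n$ rows. Suppose that some labeling $\ell$ makes all rows of $R$ win with the index vector $(i_t)_{t\in R}$. Then this vector is the unique minimizer of $\sum_{t\in R}\ell(Y_{t,i_t})$. In particular, no other index vector selects the same multiset of keys.

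There are $\binom{T+n}n$ such multisets, and hence at most that many such vectors. Therefore
$$\mathbb P(Z\ge n)\le\binom Tn\binom{T+n}nm^{-n}\le\Big(\frac{2e^2T^2}{mn^2}\Big)^n.$$
For $n\ge6T/\sqrt m$, this is at most $2^{-n}$. Thus $\mathbb EZ\le6\eta^{1/4}T+1$, and the claim follows. ∎

### B.5 Proof of Theorem 5.1 and its corollaries

We take $K=N$. Implicit constants depend only on $\alpha$ and $q$.

**Part (i).** Put $\eta=16q^{-3}\varepsilon$. We may assume $\eta\le1$, since distances are at most 1. By Lemma B.2, every routing $\pi$ has an $L$-labeling $\ell_\pi$ with $\operatorname{Inv}(\pi,B,\ell_\pi)\le\eta T$. So Lemma B.6 applies.

Draw $\rho(t)\sim B_t$ independently. With probability at least $1/2$, at most $2\Lambda$ rows select a light entry. Any other row in which $(\pi(t),\rho(t))$ is inverted contributes at least $\theta$ to $\operatorname{Inv}(\pi,B,\ell_\pi)$. On this event, simultaneously for all $\pi$,
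$$\operatorname{Inv}(\pi,\rho,\ell_\pi)\le2\Lambda+\eta T/\theta\le21\eta^{1/4}T+2.$$
Lemma B.5 then gives
$$T\operatorname{dist}(\rho,\mathcal P_N)=O(\varepsilon^{1/4}T+1).\tag{7}$$

Let $D=T\operatorname{dist}(B,\mathcal P_N)$. There are at most $(T+1)^{2N+1}$ systems of intervals. For each, the number of rows where $\rho$ violates (2) is a sum of independent Bernoulli variables with total mean at least $D$. By Chernoff's bound, it is at most $D/2$ with probability at most $e^{-D/8}$.

If $(T+1)^{2N+1}e^{-D/8}\ge1/2$, then $D=O(N\log T)$. Otherwise some $\rho$ satisfies both (7) and $T\operatorname{dist}(\rho,\mathcal P_N)>D/2$. Either way, (i) follows.

**Part (ii).** Since $G^{(1)}_\varepsilon\le G^{(2)}_\varepsilon$, part (i) gives $B'\in\mathcal P_N$ with
$$\delta:=\operatorname{dist}(B,B')=O\Big(\varepsilon^{1/4}+\frac{N\log T}T\Big).$$
Replacing $B$ by $B'$ changes the error of any head by at most $\delta$. So $G^{(2)}_{\varepsilon+\delta}(B')<L$.

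Let $\lambda_t=B'_{tt}$. Sort the rows with $\lambda_t>0$ by decreasing $\lambda_t$, and cut them into batches of $N$. Let $m_i$ be the smallest $\lambda_t$ in the $i$-th complete batch.

Place the graph of Lemma B.4 on each complete batch, in positional order. Let $A_t$ be uniform on the in-neighbors of $t$ if there are any, and $A_t=\delta_0$ otherwise. This pattern is 2-sparse. Rows with $\lambda_t>0$ have $\operatorname{supp}B'_t\subseteq\{0,t\}$, so the support condition of Lemma B.2 holds.

Each bad edge in batch $i$ contributes at least $m_i/2$ to $\operatorname{Inv}(A,B',\ell)$. Hence
$$\sum_t\lambda_t\le N+\sum_iNm_i\le N+\frac{32}{cq^3}(\varepsilon+\delta)T.$$
Now send every row to the most recent sink of $B'$. The result lies in $\mathcal S_N$, and row $t$ moves by at most $\lambda_t$ in total variation. This proves (ii). ∎

**Proof of Corollary 5.2.** Suppose the sequence is universal, and fix $\varepsilon$. Theorem 5.1 applies with a single $L$, and hence a single $K$, for all large $T$. So the relevant limsup of distances is at most $C\varepsilon^{1/4}$. The classes increase with $K$, and $\varepsilon$ is arbitrary.

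Conversely, choose $K$ so that the distance is eventually below $\varepsilon/2$. Apply Proposition 4.1 with error $\varepsilon/2$ to the approximating pattern. ∎

**Proof of Corollary 5.3.** Each listed pattern has off-diagonal mass at least $T/2$, and mass $O(\log T)$ in every column. Patterns in $\mathcal P_K$ vanish outside the diagonal and $K+1$ columns. So
$$\operatorname{dist}(B,\mathcal P_K)\ge\frac12-O\Big(\frac{(K+1)\log T}T\Big).$$
Apply Theorem 5.1(i) with some $\alpha'\in(\alpha,1)$ and $L=\lceil T^\alpha\rceil$. Then $K=o(T/\log T)$. If $C\varepsilon^{1/4}<1/2$, the inequality $G^{(1)}_\varepsilon(B)<L$ is impossible for large $T$. ∎

## C Proofs for Section 6

**Proof of Theorem 6.1.** The diagonal belongs to both $\mathcal P_0$ and $\mathcal S_T$, so Proposition 4.1 gives all the upper bounds.

*Step 1: backcopy.* Take a head with error at most $\varepsilon$, and put $\delta_t=q^{-3}\varepsilon_t$ and $\bar\varepsilon=q^{-3}\varepsilon\le1/8$. For $t\ge2$ with $\delta_t\le1/2$, Lemma B.1 and (4) give
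$$g(t)-g(t-1)=\log\frac{Q_{t-1}Q'_t}{Q_tQ'_{t-1}}\ge2\log\frac{1-\delta_t}{\delta_t}\ge0.$$

At most $2\bar\varepsilon T$ rows have $\delta_t>1/2$. Removing them splits $\{2,\dots,T\}$ into at most $2\bar\varepsilon T+1$ runs. On each run, the increments of $g$ sum to at most $G$.

At least $T-1-T/4\ge T/4$ rows $t\ge2$ have $\delta_t\le4\bar\varepsilon$. Therefore
$$(2\bar\varepsilon T+1)\,G\ge\frac T2\log\frac1{8\bar\varepsilon}\ge\frac T4\log\frac1\varepsilon,$$
where the last step uses $\varepsilon\le(q^3/8)^2$. This proves (i).

*Step 2: two positions.* We have $\operatorname{dist}(\mathrm{id},\mathcal S_K)\ge1-K/T$. The argument for Corollary 5.3, with Theorem 5.1(ii) in place of (i), gives $G^{(2)}_\varepsilon(\mathrm{id})\ge T^\alpha$ for small $\varepsilon$ and large $T$.

*Step 3: the harmonic pattern.* Fix $\alpha'\in(\alpha,1)$ and $n=2^r\in(T/2,T]$. The normalizing sum of each row is at most $r+1\le2r$. By (5), for $1\le u<v\le n$,
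$$A_{vu}\ge\frac1{2r(v-u)}\ge\frac n8\,\mu_n(u,v).$$
By Lemma B.3, every labeling with at most $n^{\alpha'}$ values has $\operatorname{Inv}(A,\mathrm{id},\ell)\ge c_{\alpha'}T/16$.

If $\varepsilon<q^3c_{\alpha'}/256$, Lemma B.2 now gives $G_\varepsilon(A,\mathrm{id})\ge\lfloor n^{\alpha'}\rfloor$. This is at least $T^\alpha$ for large $T$. ∎
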